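# A nearly quadratic lower bound and a dimension-free upper bound on the observations needed to close the robust duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper studies multiobjective fractional semi-infinite problems over a compact convex subset of $\mathbb R^n$, with convex numerators, concave denominators and convex constraints. Each constraint has its own uncertain parameter. Without concavity in these parameters, the robust problem can fall short of the bound given by its optimistic dual. We ask how many parameters a deterministic adaptive strategy must observe, in the worst case, to reach that bound. Our main theorem shows that $\Omega(n^2/\log^3n)$ observations can be necessary, even for linear programs in which each uncertain row has two possible values. This is tight up to the logarithmic factor. We also prove that, for $L$-Lipschitz constraints and a decision set of radius $\rho$, at most $\frac43(L\rho/\delta)^2$ observations reach the bound with constraint violation at most $\delta$. This estimate holds in every dimension and is asymptotically tight up to the factor $\frac43$.

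**Keywords** Robust duality · Information discovery · Multiobjective semi-infinite optimization · Colorful Helly theorem

## 1 Introduction

Robust optimization seeks decisions that remain feasible for all values of the uncertain data [1]. Its duality theory rests on the principle of Beck and Ben-Tal [2] that *primal worst equals dual best*: the robust problem has the same value as the optimistic dual, which selects one scenario for each constraint. The principle holds, under a constraint qualification, when the constraints are convex in the decision and concave in parameters that range over compact convex sets.

Much later work concerns these hypotheses. Jeyakumar and Li [3] characterized robust strong duality by the closedness and convexity of a characteristic cone. Sun, Feng and Teo [4] used a condition of this kind, called (RCQC), to obtain approximate optimality, duality and saddle point theorems for uncertain multiobjective fractional semi-infinite problems. Ben-Tal et al. [5] and Marandi and den Hertog [6] gave related conditions under which adjustable decisions are no better than static ones.

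However, the convexity requirement can fail as soon as one linear constraint has two possible values. The optimistic dual then describes what can be guaranteed by a decision maker who sees *all* the data, while the robust problem describes one who sees none. This motivates our question: how much of the data must be seen to close the gap? Robust models in which the decision maker chooses what to observe are studied by Vayanos, Georghiou and Yu [7] and by Omer, Poss and Rougier [8], who develop reformulations and solution methods.

The closest geometric results come from Lovász's colorful Helly theorem [9]. In the form due to Kalai and Meshulam [10], it implies that if every scenario is feasible in $\mathbb R^n$, then some point robustly satisfies all but $n$ constraints. Further consequences of the same hypothesis appear in [11], and a dimension-free version appears in [12]. These results suggest that about $n$ observations might suffice. The difficulty is that moving the point to satisfy the observed constraints can violate others.

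Our contributions are as follows. They assume a compact convex decision set, convexity in the decision and constraint-wise uncertainty, and they concern deterministic strategies.

- The main result, Theorem 3.2, shows that $\Omega(n^2/\log^3 n)$ observations can be necessary, even for strictly feasible linear programs with two values per uncertain row. A short projection argument (Theorem 3.1) shows that $n(n+1)/2$ always suffice. Thus the exact exponent is two.
- Theorem 4.1 shows that the dimension disappears if Lipschitz constraints may be violated by $\delta$. The worst-case number of observations over all dimensions is then of order $\delta^{-2}$. Under a uniform Slater condition, the error can be moved to the objectives.

The lower bound adapts ideas from query complexity: the grids of Göös, Pitassi and Watson [13], the cheat sheets of Aaronson, Ben-David and Kothari [14], and the alternating recursion by which Ambainis, Kokainis and Kothari [15] obtained a power $2-o(1)$ separation between decision trees and subcube partitions. Those results concern Boolean functions and do not control the dimension of a convex program. What we add is a recursion that can be realized by linear inequalities in low dimension and loses only a polylogarithmic factor.

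Section 2 fixes the model. Section 3 proves the bounds for exact attainment, Section 4 treats approximate attainment, and Section 5 lists what remains open.

## 2 Preliminaries

We write $[k]:=\{1,\dots,k\}$ and use the Euclidean norm. For a set $T$, let $\mathbb R^{(T)}_+$ denote the nonnegative families indexed by $T$ that have finite support. We need the following alternative.

**Lemma 2.1** [16, Theorem 21.3] *Let $K\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $\varphi_j:\mathbb R^n\to\mathbb R$, $j\in J$, be convex. Exactly one of the following holds: some $x\in K$ satisfies $\varphi_j(x)\le0$ for all $j$, or some finite convex combination of the $\varphi_j$ is positive on $K$.*

As in [4], we consider

$$\text{(UMFP)}\qquad \min_{x\in C}\Big\{\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\Big)\ \Big|\ h_t(x,v_t)\le0,\ t\in T\Big\},$$

where $v_t\in V_t$ is uncertain. The following assumptions hold throughout.

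- The set $C\subseteq\mathbb R^n$ is nonempty, compact and convex.
- The functions $f_i$, $-g_i$ and $h_t(\cdot,a)$, $a\in V_t$, are finite and convex on $\mathbb R^n$, with $f_i\ge0$ and $g_i>0$ on $C$.
- The index set $T$ and the nonempty sets $V_t$ are arbitrary.

A *scenario* is an element of $V:=\prod_{t\in T}V_t$. For $v\in V$ and a *target* $\mu\in\mathbb R^p_+$, put

$$F(v):=\{x\in C\mid h_t(x,v_t)\le0,\ t\in T\},\qquad C_\mu:=\{x\in C\mid f_i(x)-\mu_ig_i(x)\le0,\ i\in[p]\}.$$

Both sets are compact and convex. The robust feasible set is $F:=\bigcap_{v\in V}F(v)$.

**Definition 2.1** An *optimistic dual certificate* against $\mu$ is a triple $(\lambda,\eta,v)\in\mathbb R^p_+\times\mathbb R^{(T)}_+\times V$ such that

$$\sum_{i=1}^p\lambda_i\big(f_i(x)-\mu_ig_i(x)\big)+\sum_{t\in T}\eta_th_t(x,v_t)>0\qquad\text{for all }x\in C.\tag{1}$$

The target $\mu$ is *admissible* if no such certificate exists.

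Inequality (1) is the strict form of the Lagrangian inequality behind [4, Theorem 3.1]. For $p=1$, the least admissible target, if there is one, is the dual best value. Lemma 2.1, applied to each scenario, gives

$$\mu\text{ is admissible}\iff C_\mu\cap F(v)\ne\emptyset\ \text{ for every }v\in V.\tag{2}$$

**Remark 2.1** Let $\iota_C$ be the indicator function of $C$, and let $^*$ denote conjugation. Condition (RCQC) requires the cone
$$M:=\bigcup_{v\in V,\ \eta\in\mathbb R_+^{(T)}}\operatorname{epi}\Big(\sum_t\eta_th_t(\cdot,v_t)\Big)^*+\operatorname{epi}\iota_C^*$$
to be closed and convex. If $M$ is convex, then $C_\mu\cap F\neq\emptyset$ for every admissible $\mu$. Indeed, if $C_\mu\cap F=\emptyset$, Lemma 2.1 gives $\varphi=\sum_i\lambda_i(f_i-\mu_ig_i)$ and $\gamma>0$ with $\varphi+\sum_j\eta_jh_{t_j}(\cdot,a_j)\ge\gamma$ on $C$, where indices may repeat. The conjugate sum rule [16, Theorem 16.4] and $M+M\subseteq M$ give $(0,-\gamma)\in\operatorname{epi}\varphi^*+M$, which yields (1).

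**Definition 2.2** A *strategy* is a deterministic rule that knows the problem but not the scenario $v$. It repeatedly chooses an index $t$, depending on what it has seen, and *observes* $v_t$. Finally it returns a point $x$.

The strategy *attains* $\mu$ if $x\in C_\mu\cap F(v)$ in every scenario $v$. It attains $\mu$ *with tolerance* $\delta$ if, in every scenario, $x\in C_\mu$ and $h_t(x,v_t)\le\delta$ for all $t$.

The returned point is the same for all scenarios that agree on the observed indices. It must therefore be robust against every unobserved parameter.

**Example 2.1** Let $x=(y,s)\in[-1,1]\times[0,2]$, with objectives $s/(2+y)$ and $s/(2-y)$ and one constraint $1-ay-s\le0$, $a\in\{-1,1\}$. Robust feasibility means $s\ge1+|y|$, so both ratios are at least $\frac12$ on $F$. Yet $\mu=(0,0)$ is admissible, and it is attained by observing $a$ and returning $(a,0)$.

## 3 Robust duality with observations

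This section determines, up to a polylogarithmic factor, the worst-case number of observations needed to attain an admissible target. We begin with the upper bound. The finite case of the next lemma follows from [10]; we include the classical extremal argument.

**Lemma 3.1** *Let $K$ be a nonempty compact convex subset of a $d$-dimensional affine subspace. Let $K_t(a)\subseteq K$, $a\in V_t$, $t\in T$, be closed convex sets with $\bigcap_tK_t(v_t)\neq\emptyset$ for all $v\in V$. Then there are $x_0\in K$ and $E\subseteq T$, $|E|\le d$, such that $x_0\in K_t(a)$ for all $t\notin E$ and $a\in V_t$.*

*Proof* Suppose first that $T$ and all $V_t$ are finite. Let $x(v)$ be the point of least norm in $\bigcap_tK_t(v_t)$. Choose $v$ maximizing $\|x(v)\|$, and put $x_0:=x(v)$.

Apply Helly's theorem to the sets $K_t(v_t)$ together with $\{x\in K\mid\|x\|<\|x_0\|\}$. It gives $E$, $|E|\le d$, such that $x_0$ is the unique point of least norm in $K\cap\bigcap_{t\in E}K_t(v_t)$. If $v'$ agrees with $v$ on $E$, then $x(v')$ lies in this set and $\|x(v')\|\le\|x_0\|$. Hence $x(v')=x_0$, which proves the claim.

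In general, let $\Phi$ be a finite set of pairs $(t,a)$. Let $Z(\Phi)$ consist of those $x\in K$ for which at most $d$ indices $t$ admit a pair $(t,a)\in\Phi$ with $x\notin K_t(a)$. This set is compact, and it is nonempty by the finite case. Since $Z(\Phi\cup\Phi')\subseteq Z(\Phi)\cap Z(\Phi')$, all these sets have a common point $x_0$. □

**Theorem 3.1** *For each $\mu\in\mathbb R^p_+$, exactly one of the following holds:*

(i) *there is an optimistic dual certificate against $\mu$;*

(ii) *some strategy attains $\mu$ with at most $n(n+1)/2$ observations.*

*Proof* By (2), (ii) excludes (i). For the converse we show that, in the setting of Lemma 3.1, a point of $K\cap\bigcap_tK_t(v_t)$ can be found with $d(d+1)/2$ observations. If (i) fails, this applies to $K=C_\mu$ and $K_t(a)=\{x\in C_\mu\mid h_t(x,a)\le0\}$.

We use induction on $d$, the case $d=0$ being trivial. Take $x_0$ and $E$ from Lemma 3.1, observe all indices in $E$, and put $A:=K\cap\bigcap_{t\in E}K_t(v_t)$. If $x_0\in A$, return $x_0$.

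Otherwise choose an affine function $\varphi$ with $\varphi(x_0)=0$ and $\varphi>0$ on $A$. The central projection
$$\pi(x):=x_0+\frac{x-x_0}{\varphi(x)}$$
maps compact convex subsets of $A$ to compact convex subsets of a $(d-1)$-dimensional affine subspace. The sets $\pi(A\cap K_t(a))\subseteq\pi(A)$, $t\notin E$, again satisfy the hypothesis of Lemma 3.1. With $d(d-1)/2$ further observations we find $y\in\pi(A)$ lying in $\pi(A\cap K_t(v_t))$ for all $t\notin E$.

Return the point $x$ of $A\cap\pi^{-1}(y)$ nearest to $x_0$. For $t\notin E$, there is $x'\in A\cap K_t(v_t)$ with $\pi(x')=y$. Then $x$ lies on the segment $[x_0,x']$, both of whose ends are in $K_t(v_t)$. Hence $x\in K_t(v_t)$. □

**Remark 3.1** Suppose that $T$ is a Hausdorff space without isolated points and that $t\mapsto\sup_{a\in V_t}h_t(x,a)$ is lower semicontinuous for each $x\in C$. The indices at which $x_0$ is not robustly feasible then form a finite open set, which must be empty. In this case no observation is needed. Accordingly, the lower bound below uses a discrete index set.

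We now turn to the lower bound. Let $I$ be a finite set. A *pattern* $P$ is a set of pairs $(t,a)\in I\times\{0,1\}$ with distinct first entries, and $\operatorname{dom}P$ is the set of these entries. A scenario $v\in\{0,1\}^I$ *extends* $P$ if $v_t=a$ for all $(t,a)\in P$. A pattern *survives* a sequence of observations if no answer contradicts it.

**Definition 3.1** A *system of type* $(d,c,D)$ consists of a finite set $I$, a map $\xi:\{0,1\}^I\to\mathbb R^d$, affine functions $\ell_{t,a}$ on $\mathbb R^d$ for $(t,a)\in I\times\{0,1\}$, and a family $\mathcal P$ of patterns of size at most $c$, with the following properties.

- **(S1)** $\ell_{t,v_t}(\xi(v))\le0$ for all $t$ and $v$.
- **(S2)** Each $v$ extends at most one $P\in\mathcal P$. On the extensions of $P$, the map $\xi$ has a constant value $\xi_P$. Moreover, $\ell_{t,a}(\xi_P)<0$ for $t\notin\operatorname{dom}P$ and $a\in\{0,1\}$.
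- **(S3)** For each $P\in\mathcal P$, some nonnegative combination $L_P$ of the functions $\ell_{t,a}$, $(t,a)\in P$, satisfies $L_P(\xi(v))=0$ if $v$ extends $P$, and $L_P(\xi(v))>0$ otherwise.
- **(S4)** There is a rule for answering observations, one at a time, such that at least $\max\{1,D+1-q\}$ members of $\mathcal P$ survive any $q$ observations.

We may always increase $d$ by adding zero coordinates. The basic example $\mathcal B_b$ has $I=[b]$, $\xi(v)=v$, $\ell_{t,0}(x)=x_t$ and $\ell_{t,1}(x)=1-x_t$, and its patterns are the $2^b$ complete assignments. It has type $(b,b,b)$.

As we shall see, a system of type $(d,c,D)$ yields a linear program in $d+1$ variables that needs $D$ observations. We enlarge $D$ by two operations. The first runs two systems in succession. Its point is that the second system can reuse all but $c$ dimensions of the first.

**Lemma 3.2** *Let $\mathcal S$ and $\mathcal S'$ have types $(d,c,D)$ and $(d',c',D')$. Add to the index set $I$ of $\mathcal S$ a separate copy $I_P$ of the index set of $\mathcal S'$ for each pattern $P$ of $\mathcal S$. The unions $P\cup P'$, where $P'$ is a pattern of $\mathcal S'$ placed on $I_P$, are the patterns of a system $\mathcal S\circ\mathcal S'$ of type*
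$$\big(\max\{d,\,c+d'\},\ c+c',\ D+D'\big).$$

*Proof* Regard $\mathcal S$ as a system in $\mathbb R^{\hat d}$, where $\hat d:=\max\{d,c+d'\}$. For each $P$, the linear parts of the functions $\ell_{t,a}$, $(t,a)\in P$, have a common kernel of dimension at least $d'$. Let $J_P$ be a linear isometry of $\mathbb R^{d'}$ into this kernel.

For a scenario $v$ of the enlarged index set, let $v^0$ and $v^P$ be its restrictions to $I$ and $I_P$. With $\theta>0$, define
$$\hat\xi(v):=\begin{cases}\xi_P+\theta J_P\,\xi'(v^P),&\text{if }v^0\text{ extends the pattern }P,\\ \xi(v^0),&\text{if }v^0\text{ extends no pattern of }\mathcal S.\end{cases}$$
The perturbation of $\xi_P$ does not change $\ell_{t,a}$ for $(t,a)\in P$. Fix $\theta$ so small that it preserves the finitely many strict inequalities in (S2) and (S3). Then (S1) holds for $\hat\xi$ and $t\in I$. Also, $L_P(\hat\xi(v))$ is zero if $v^0$ extends $P$ and positive otherwise.

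Keep the functions $\ell_{t,a}$ for $t\in I$. For $t\in I_P$, put
$$\hat\ell_{t,a}(x):=\ell'_{t,a}\big(\theta^{-1}J_P^{\top}(x-\xi_P)\big)-\Lambda L_P(x).$$
If $v^0$ extends $P$, then $\hat\ell_{t,a}(\hat\xi(v))=\ell'_{t,a}(\xi'(v^P))$. For large $\Lambda$, we have $\hat\ell_{t,a}(\hat\xi(v))<0$ for all other $v$ and both values of $a$. This proves (S1) and (S2).

For (S3), write $L'_{P'}=\sum_{(t,a)\in P'}\alpha_t\ell'_{t,a}$ and set
$$L_{P\cup P'}:=\sum_{(t,a)\in P'}\alpha_t\hat\ell_{t,a}+\Lambda'L_P.$$
Its value at $\hat\xi(v)$ is $L'_{P'}(\xi'(v^P))$ if $v^0$ extends $P$. Otherwise it is positive, provided that $\Lambda'$ is large.

For (S4), use the given rules separately on $I$ and on each $I_P$. Suppose that $q_0$ of the $q$ observations lie in $I$. At least $\max\{1,D+1-q_0\}$ patterns $P$ survive, and each has at least $\max\{1,D'+1-(q-q_0)\}$ surviving continuations $P'$. Since $\alpha\beta\ge\alpha+\beta-1$ for $\alpha,\beta\ge1$, at least $\max\{1,D+D'+1-q\}$ unions survive. □

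The second operation runs two copies of a system side by side and lets a pattern use only one of them. A separate pair of grids prevents both copies from succeeding at once. To address the grids with few bits, we use a covering lemma.

**Lemma 3.3** *For each $k\ge1$ there is a map $s\mapsto(i(s),r_1(s),\dots,r_k(s))$ from $\{0,1\}^{3k}$ to $[k]\times[2k]^k$ with the following property. For every $i\in[k]$ and all sets $Z_1,\dots,Z_k\subseteq[2k]$ of size at least $k$, some $s$ satisfies $i(s)=i$ and $r_m(s)\in Z_m$ for all $m$.*

*Proof* Choose the $8^k$ values independently and uniformly. Each meets a given requirement with probability at least $2^{-k}/k$, and there are at most $k2^{2k^2}$ requirements. Since $4^k\ge2k^3$, the probability that some requirement is missed is at most
$$k\,2^{2k^2}e^{-4^k/k}\le k\,(2/e)^{2k^2}<1.\qquad\square$$

**Lemma 3.4** *If there is a system $\mathcal S$ of type $(d,c,D)$, and $k$ is a positive integer with $k^2\ge2D$, then there is a system of type*
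$$\big(2\max\{d,c\}+26k,\ c+6k,\ 2D\big).$$

*Proof* **Indices and patterns.** Let $\tilde{\mathcal S}:=\mathcal S\circ\mathcal B_{3k}$, regarded in dimension $\tilde d:=\max\{d,c\}+3k$. Its patterns have the form $R=(P,s)$, where $P$ is a pattern of $\mathcal S$ and $s\in\{0,1\}^{3k}$ is written on $3k$ indices private to $P$. We call these indices the *sheet* of $P$.

There are two *sides* $j=1,2$, and we write $j':=3-j$. Side $j$ has a copy $I_j$ of the index set of $\tilde{\mathcal S}$. It also has a grid of further indices $(j,m,r)$, with columns $m\in[k]$ and rows $r\in[2k]$. Using Lemma 3.3, define the *tag*
$$\tau_j(s):=\{((j,i(s),r),1)\mid r\in[2k]\}\ \cup\ \{((j',m,r_m(s)),0)\mid m\in[k]\}.$$
It prescribes a column of ones in grid $j$ and a zero in every column of grid $j'$. Hence tags of different sides contradict each other.

The new patterns are the sets $N=R\cup\tau_j(s)$, with $R=(P,s)$ placed on $I_j$. They have size at most $c+6k$, and each scenario extends at most one of them. If $v$ extends a pattern of side $j$, we say that side $j$ *wins* and side $j'$ *loses*.

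We divide the pairs that tags of side $j$ may use into $3k$ *slots*:

- for each $r\in[2k]$, the pairs $((j,m,r),1)$, numbered by $m$;
- for each $m\in[k]$, the pairs $((j',m,r),0)$, numbered by $r$.

Every pair with a grid index belongs to exactly one slot of exactly one side. A tag of side $j$ contains exactly one pair from each slot of that side.

**The map $\xi$.** Side $j$ has coordinates $y_j\in\mathbb R^{\tilde d}$ and $e_j\in\mathbb R^k$, and three coordinates $(z,u,w)$ for each of its slots. The total dimension is $2(\tilde d+10k)$, as claimed. If side $j$ loses, all its coordinates in $\xi(v)$ are zero. Otherwise they are defined as follows.

- We put $y_j:=\tilde\xi(v|_{I_j})$.
- If $v|_{I_j}$ extends a pattern $(P,s)$, the pairs of $\tau_j(s)$ are called *selected*. In each slot, $u$ is the number of the selected pair $(t,a)$ and $w=u^2$. We put $z=0$ if $v_t=a$ and $z=1$ otherwise. If $v|_{I_j}$ extends no pattern, all slot coordinates are zero.
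- If side $j$ wins with tag $\tau_j(s)$, then $e_j$ is the $i(s)$-th unit vector. Otherwise $e_j=0$.

No pair of a losing side is selected. The sum $E_j:=\sum_me_{j,m}$ equals $1$ if side $j$ wins and $0$ otherwise.

**The affine functions.** For the pair $(t,a)$ numbered $\nu$ in a slot with coordinates $(z,u,w)$, put
$$\psi_{t,a}:=z-2(w-2\nu u+\nu^2).$$
Its value at $\xi(v)$ is $z-2(u-\nu)^2$. Thus
$$\psi_{t,a}(\xi(v))\ \begin{cases}=0,&\text{if }(t,a)\text{ is selected and }v_t=a,\\ =1,&\text{if }(t,a)\text{ is selected and }v_t\ne a,\\ \le-1,&\text{if }(t,a)\text{ is not selected.}\end{cases}\tag{3}$$
Choose $\Lambda_1$ larger than every number $\tilde\ell_{t,a}(0)$. With $\Lambda_3>0$ to be fixed below, define
$$\ell_{t,a}:=\tilde\ell_{t,a}(y_j)-\Lambda_1E_{j'}\qquad\text{for }t\in I_j,$$
$$\ell_{t,1}:=\psi_{t,1},\qquad \ell_{t,0}:=\psi_{t,0}+\Lambda_3\,e_{j,m}\qquad\text{for }t=(j,m,r).$$

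**Verification of (S1).** Let $t\in I_j$. If side $j$ loses, then $\ell_{t,a}(\xi(v))=\tilde\ell_{t,a}(0)-\Lambda_1<0$ for both $a$. If it does not lose, the inequality is inherited from $\tilde{\mathcal S}$.

For $t=(j,m,r)$, (3) gives $\psi_{t,v_t}(\xi(v))\le0$. If $v_t=0$, then column $m$ of grid $j$ does not consist of ones, so $e_{j,m}=0$. Hence $\ell_{t,v_t}(\xi(v))\le0$ in both cases.

**Verification of (S2).** Let $v$ extend $N=R\cup\tau_j(s)$. All coordinates of side $j'$ vanish. On side $j$ we have $y_j=\tilde\xi_R$, every $z$ is zero, and the remaining coordinates are determined by $s$. So $\xi(v)$ depends only on $N$.

Now let $t\notin\operatorname{dom}N$. For $t\in I_j$ the strict inequalities are inherited, and for $t\in I_{j'}$ they were just checked. If $t$ is a grid index, neither of its pairs is selected, so both values of $\psi$ are negative. The additional term in $\ell_{t,0}$ is nonzero only on column $i(s)$ of grid $j$, and that column lies in $\operatorname{dom}N$.

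**Verification of (S3).** For $N=R\cup\tau_j(s)$, write $\tilde L_R=\sum_{(t,a)\in R}\alpha_t\tilde\ell_{t,a}$ and set
$$L_N:=\sum_{(t,a)\in\tau_j(s)}\ell_{t,a}+\Lambda_2\sum_{(t,a)\in R}\alpha_t\ell_{t,a}.$$
The tag contains exactly one zero in each column of grid $j'$. Therefore
$$L_N=\sum_{(t,a)\in\tau_j(s)}\psi_{t,a}+\Lambda_2\tilde L_R(y_j)+\Big(\Lambda_3-\Lambda_1\Lambda_2\sum_t\alpha_t\Big)E_{j'}.\tag{4}$$

Suppose that side $j$ does not lose, so that $E_{j'}=0$. If $v|_{I_j}$ extends $R$, then by (3) the value $L_N(\xi(v))$ counts the pairs of $\tau_j(s)$ contradicted by $v$. This count is zero exactly when $v$ extends $N$. If $v|_{I_j}$ does not extend $R$, then $\tilde L_R(y_j)>0$. We choose $\Lambda_2>0$ so large that (4) is positive in all such cases. This choice does not involve $\Lambda_3$.

If side $j$ loses, then $v$ does not extend $N$ and $E_{j'}=1$. We choose $\Lambda_3$ so large that (4) is positive in all these cases.

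**Verification of (S4).** During the first $2D$ observations, answer as follows.

- On each of the two copies of the index set of $\mathcal S$, use the rule of $\mathcal S$.
- On sheets, answer $0$.
- In each grid column, answer $1$ to the first $k$ observations and $0$ afterwards.

Consider the position after $q\le2D\le k^2$ observations. Each grid has a column with at most $k$ observations, and hence with no answer $0$. Every column has at least $k$ cells that have not received the answer $1$. By Lemma 3.3, a tag $\tau_j(s_j)$ survives for each side $j$.

Let $q_j$ observations lie in the $j$-th copy of the index set of $\mathcal S$. At least $D+1-q_j$ patterns $P$ survive in that copy. On the two sides together, at most $q-q_1-q_2$ sheets have been touched. Each surviving $P$ on side $j$ whose sheet is untouched gives a surviving pattern $(P,s_j)\cup\tau_j(s_j)$. The number of surviving patterns is therefore at least
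$$(D+1-q_1)+(D+1-q_2)-(q-q_1-q_2)=2D+2-q.$$
After $2D$ observations, fix one surviving pattern and answer consistently with it. This proves (S4). □

Alternating the two operations multiplies $D$ by four while roughly doubling $d$ and $c$. This gives the main theorem.

**Theorem 3.2** *For every $n\ge2$ there is an instance of* (UMFP) *in $\mathbb R^n$ with the following properties.*

(i) *It is an uncertain linear program: $p=1$, $f_1$ is linear, $g_1\equiv1$, $C$ is a polytope, $T$ is finite, $V_t=\{0,1\}$, and every $h_t(\cdot,a)$ is affine.*

(ii) *Some $x\in C$ satisfies $h_t(x,a)<0$ for all $t$ and $a$, and the target $\mu=0$ is admissible.*

(iii) *Every strategy that attains $\mu=0$ makes, in some scenario, at least*
$$\frac{n^2}{10^5\,(\log_2n)^3}$$
*observations.*

*Proof* We first show that a system of type $(n-1,c,D)$ gives an instance satisfying (i) and (ii) that needs $D$ observations. Let $X$ be the convex hull of the range of $\xi$, and let $\sigma>0$ exceed all values of all $\ell_{t,a}$ on $X$. Put $T:=I$ and
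$$C:=X\times[0,\sigma],\qquad f_1(y,\zeta):=\zeta,\qquad h_t((y,\zeta),a):=\ell_{t,a}(y)-\zeta.$$
Points with $\zeta=\sigma$ are strictly feasible. By (S1), $(\xi(v),0)\in C_0\cap F(v)$ for each $v$, so $0$ is admissible by (2).

Suppose that a strategy attains $0$ and always makes fewer than $D$ observations. Answer it by the rule in (S4). When it returns a point $(y,0)$, two distinct patterns $P$ and $P'$ survive. Each is extended by a scenario that agrees with all the answers, and the strategy returns $(y,0)$ in both scenarios. Hence $L_P(y)\le0$ and $L_{P'}(y)\le0$. By (S2) and (S3), however, the affine function $L_P+L_{P'}$ is positive on the range of $\xi$, and so on $X$. This is a contradiction.

Next we construct systems $\mathcal S_i$ of type $(d_i,c_i,4^i)$, where
$$d_i:=(3i^2+30i+1)2^i,\qquad c_i:=(12i+1)2^i\le d_i.$$
Take $\mathcal S_0:=\mathcal B_1$. Given $\mathcal S_i$, Lemma 3.4 with $k=2^{i+1}$ gives a system $\mathcal T_i$ of type
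$$\big(2d_i+52\cdot2^i,\ c_i+12\cdot2^i,\ 2\cdot4^i\big).$$
Put $\mathcal S_{i+1}:=\mathcal T_i\circ\mathcal T_i$. By Lemma 3.2 it has the required type, because $2c_i+24\cdot2^i=c_{i+1}$ and
$$2d_i+c_i+64\cdot2^i=(6i^2+72i+67)2^i\le d_{i+1}.$$

For $i\ge1$, composing $i$ copies of $\mathcal S_i$ gives a system with $D=i4^i$ in dimension
$$d_i+(i-1)c_i=(15i^2+19i)2^i<n_i:=35\,i^22^i.$$
If $n\ge70=n_1$, choose $i$ with $n_i\le n<n_{i+1}\le8n_i$. Then $i\le\log_2n$, and
$$D=\frac{n_i^2}{35^2\,i^3}\ge\frac{n^2}{280^2(\log_2n)^3}\ge\frac{n^2}{10^5(\log_2n)^3}.$$
If $2\le n<70$, the bound in (iii) is less than one, and $\mathcal B_1$ suffices. □

**Remark 3.2** Adding trivial constraints makes $T$ infinite, and repeating the objective gives any $p$. Hence, for each $p$, the worst-case number of observations in $\mathbb R^n$ lies between $\Omega(n^2/\log^3n)$ and $n(n+1)/2$. No polynomial bound is claimed on the number of constraints or on the size of the coefficients in Theorem 3.2.

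## 4 Robust approximate duality with observations

In this section we allow a small error and obtain a bound that depends on neither $n$ nor $T$. The strategy accumulates multipliers of the current robust problem and observes a constraint when its total multiplier reaches one. Raising counters in this way is familiar from query strategies for priced information [17]. The analysis uses averaging over random selections, in the spirit of [12]. The new point is a variance estimate that remains useful when an observed constraint later acquires a large multiplier.

**Theorem 4.1** *Suppose that $C$ lies in a ball of radius $\rho$ and that every $h_t(\cdot,a)$ is $L$-Lipschitz on $C$. For every admissible $\mu$ and every $\delta>0$, some strategy attains $\mu$ with tolerance $\delta$ using at most $\frac43(L\rho/\delta)^2$ observations.*

*Proof* Call a pair $(t,a)$ *possible* if $t$ is unobserved, or if $t$ is observed and $a=v_t$. The strategy maintains finitely supported weights $W(t,a)\ge0$, initially zero. Put $m_t:=\sum_aW(t,a)$.

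If some $x\in C_\mu$ satisfies $h_t(x,a)\le\delta$ for all possible pairs, the strategy returns it. Otherwise Lemma 2.1 gives a finitely supported probability vector $w$ on the possible pairs with
$$\sum_{t,a}w(t,a)h_t(x,a)>\delta\qquad\text{for all }x\in C_\mu.$$
By (2), $w$ gives positive weight to some unobserved index. Replace $W$ by $W+\theta w$, where $\theta\ge0$ is the largest number that keeps $m_t\le1$ for all unobserved $t$. Observe one unobserved index with $m_t=1$, and repeat.

After $t$ is observed, only $W(t,v_t)$ can grow among its weights. Thus
$$m_t\ge1\quad\text{and}\quad m_t-W(t,v_t)\le1\qquad\text{for observed }t.\tag{5}$$
Moreover, at every stage,
$$\sum_{t,a}W(t,a)h_t(x,a)\ge\delta\sum_tm_t\qquad\text{for all }x\in C_\mu.\tag{6}$$

Consider the position after $q$ observations, and let $S:=\{t\mid m_t>0\}$. Let $\omega_t$, $t\in S$, be independent random variables with laws $W(t,\cdot)/m_t$. By (2), we can choose $X=X(\omega)\in C_\mu$ with $h_t(X,\omega_t)\le0$ for all $t\in S$. Define
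$$\bar x:=\mathbb EX\in C_\mu,\qquad\Delta_t:=\mathbb E[X\mid\omega_t]-\bar x,\qquad\sigma_t^2:=\mathbb E\|\Delta_t\|^2.$$
The $\Delta_t$ are independent and centered, and $\mathbb E\langle X-\bar x,\Delta_t\rangle=\sigma_t^2$. Expanding $\mathbb E\|X-\bar x-\sum_t\Delta_t\|^2\ge0$ gives
$$\sum_{t\in S}\sigma_t^2\le\mathbb E\|X-\bar x\|^2\le\rho^2.\tag{7}$$
Jensen's inequality gives $h_t(\bar x+\Delta_t,\omega_t)\le0$, so $h_t(\bar x,\omega_t)\le L\|\Delta_t\|$. Together with (6), this yields
$$\delta\sum_{t\in S}m_t\le L\sum_{t\in S}m_t\,\mathbb E\|\Delta_t\|.\tag{8}$$

We claim that
$$m_t\,\mathbb E\|\Delta_t\|\le2\sigma_t\sqrt{\kappa_t},\qquad\text{where }\ \kappa_t:=\begin{cases}m_t^2/4,&m_t\le2,\\ m_t-1,&m_t>2.\end{cases}\tag{9}$$
For $m_t\le2$, this is the Cauchy–Schwarz inequality.

If $m_t>2$, then $t$ is observed. By (5), the event $B:=\{\omega_t\ne v_t\}$ has probability $\beta\le1/m_t<\frac12$. We may assume $\beta>0$, since otherwise $\Delta_t=0$. Put $A:=\mathbb E[\|\Delta_t\|1_B]$ and $A':=\mathbb E[\|\Delta_t\|1_{B^c}]$. The vector $\Delta_t$ has mean zero and is constant on $B^c$, so
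$$A'=\|\mathbb E[\Delta_t1_{B^c}]\|=\|\mathbb E[\Delta_t1_B]\|\le A.$$
By Cauchy–Schwarz, $\sigma_t^2\ge A^2/\beta+A'^2/(1-\beta)$. Since $\beta<\frac12$ and $A'\le A$,
$$4\beta(1-\beta)\sigma_t^2\ge4(1-\beta)A^2+4\beta A'^2\ge2A^2+2A'^2\ge(\mathbb E\|\Delta_t\|)^2.$$
Finally, $m_t^2\beta(1-\beta)\le m_t-1$. This proves (9).

Combining (8) and (9) with $2L\sigma_t\sqrt{\kappa_t}\le\delta\kappa_t+L^2\sigma_t^2/\delta$, and then using (7), we obtain
$$\sum_{t\in S}(m_t-\kappa_t)\le(L\rho/\delta)^2.$$
Every summand is nonnegative, and it is at least $\frac34$ when $m_t\ge1$. By (5), $\frac34q\le(L\rho/\delta)^2$. Hence the strategy stops within the stated bound. □

The next example shows that the factor $\frac43$ cannot be replaced by a constant smaller than one.

**Example 4.1** Let $n<(L\rho/\delta)^2$ be a positive integer, and let $C$ be the ball of radius $\rho$ about the origin. Take $f_i\equiv0$, $g_i\equiv1$ and
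$$h_t(x,a):=L\big(\rho/\sqrt n-ax_t\big),\qquad a\in\{-1,1\},\ t\in[n].$$
The point $\rho v/\sqrt n$ is feasible in scenario $v$, so $\mu=0$ is admissible. But $\max_ah_t(x,a)\ge L\rho/\sqrt n>\delta$ for every $x$ and $t$. Therefore all $n$ indices must be observed.

Under a Slater condition, the error can be placed in the objectives, as in the approximate solutions of [4].

**Corollary 4.1** *In addition to the assumptions of Theorem 4.1, let $B,b,\gamma>0$ satisfy $f_i\le B$ and $g_i\ge b$ on $C$. Suppose that each scenario $v$ has a point $\hat x(v)\in C$ with $h_t(\hat x(v),v_t)\le-\gamma$ for all $t$. Let $\epsilon\in\mathbb R^p$ have positive entries, and put $\theta:=\min\{1,\,b\min_i\epsilon_i/B\}$. Then, for every admissible $\mu$, some strategy attains $\mu+\epsilon$ with at most $\frac43\big(L\rho/(\theta\gamma)\big)^2$ observations.*

*Proof* For a scenario $v$, take $x(v)\in C_\mu\cap F(v)$ and put $x:=(1-\theta)x(v)+\theta\hat x(v)$. By convexity, $h_t(x,v_t)\le-\theta\gamma$ for all $t$, and
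$$f_i(x)-\mu_ig_i(x)\le\theta B\le\epsilon_ig_i(x).$$
So $\mu+\epsilon$ is admissible for the constraints $h_t+\theta\gamma\le0$. Apply Theorem 4.1 to these constraints with $\delta=\theta\gamma$. □

## 5 Conclusions

We measured the gap between a robust problem and its optimistic dual by the number of constraints that must be observed to close it. For deterministic strategies and constraint-wise uncertainty over a compact convex set in $\mathbb R^n$, the worst-case number lies between $\Omega(n^2/\log^3n)$ and $n(n+1)/2$. The lower bound already holds for linear programs with two values per uncertain row. With $L$-Lipschitz constraints, radius $\rho$ and small tolerance $\delta$, the worst-case number over all dimensions is of order $(L\rho/\delta)^2$.

We have not removed the factor $\log^3n$, and we have not treated the expected cost of randomized strategies. The upper bounds count observations and say nothing about running time. It also remains open whether $O(n\log(L\rho/\delta))$ observations suffice for small tolerances.
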